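# A Short Proof of Optimal Marginalization in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a Bayesian network $G=(V,E)$ and nodes $S$ to remove, the algorithm of Yang & Mishra (2025) lists the sparsest networks on $V\setminus S$ that introduce no independence and reverse no ancestral relationship. We give a short proof of its correctness and optimality. Both follow from one criterion, stated in terms of the marginal mixed graph: every bidirected-connected set must contain a node that receives an edge from the rest of the set and from all of the set's parents. The criterion is proved directly from the definition of an active path. The proof also shows that the algorithm does not need a maximal ancestral graph, which answers a question of Yang and Mishra.

## 1 Introduction

A Bayesian network records conditional independencies in a directed acyclic graph (DAG). When only some variables are of interest, it is useful to have a network on those variables alone. The smaller network should assert no false independence, respect the original direction of causation, and have as few edges as possible.

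Yang & Mishra (2025) solve this problem by forming a maximal ancestral graph (MAG), ordering each of its bidirected components, and adding directed edges according to these orderings. Their analysis uses four lemmas and reroutes active paths through four cases, each with three subcases.

We replace this analysis with a description of *all* valid networks that mentions neither the algorithm nor an ordering. Its sufficiency follows from a single rerouting rule and gives correctness. Its necessity follows from a single conditioning argument and gives optimality. The only outside result needed for the two theorems is that the MAG has the same independencies as $G$ on the remaining nodes. This is the specification of the algorithm's first step, and the original proof assumes it too.

## 2 Background

### 2.1 Definitions

An *acyclic directed mixed graph* (ADMG) is a finite graph with directed edges ($\to$) and bidirected edges ($\leftrightarrow$), and with no loops or directed cycles. The edge $a\to b$ has a *tail* at $a$ and an *arrowhead* at $b$, while a bidirected edge has two arrowheads. We write $Pa(\cdot)$ for parents and $an(\cdot)$ for ancestors, counting each node as its own ancestor. An ordering of a set of nodes is *topological* if $a$ precedes $b$ for every edge $a\to b$ within the set.

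A *path* is a sequence of distinct nodes with a specified edge between consecutive nodes. An interior node is a *collider* if both of its path edges have arrowheads at it, and a *non-collider* otherwise. A path with ends outside $Z$ is *active given $Z$* if its colliders lie in $an(Z)$ and its non-colliders lie outside $Z$. The graph encodes $a\perp b\mid Z$ if no such path joins $a$ and $b$. Independence between sets of nodes is defined pair by pair.

### 2.2 Marginalization

Fix a DAG $G=(V,E)$ and $S\subseteq V$, and put $W=V\setminus S$. In the MAG $M$ of $G$ on $W$, two nodes $a,b$ are adjacent when no subset of $W\setminus\{a,b\}$ makes them independent in $G$. The edge is $a\to b$ if $a\in an_G(b)$, and is bidirected if neither node is an ancestor of the other. This graph is an ADMG with two properties.

- **(M1)** $M$ and $G$ encode the same conditional independencies among the nodes of $W$.
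- **(M2)** For $a,b\in W$, we have $a\in an_M(b)$ if and only if $a\in an_G(b)$.

Property (M1) is Theorem 4.18 of Richardson & Spirtes (2002). In (M2), "only if" holds by definition. For "if", cut a directed path of $G$ at its nodes in $W$. No subset of $W$ can block a resulting piece, so each piece gives a directed edge of $M$.

## 3 Related work

### 3.1 Abstraction within Bayesian networks

Earlier methods remove nodes through edge reversals (Shachter, 1986; Yet & Marsh, 2014). The algorithm and both theorems of Section 4 are due to Yang & Mishra (2025), whose proof is the only one we know of. We keep two of their ideas: routing through the last node of a bidirected path (their Lemma A.3), and forcing an edge by conditioning on colliders (their Lemmas A.1 and A.5).

Two changes shorten the argument. First, they cut an active path at the ends of its bidirected segments, and must then examine the neighboring edges. We cut at non-colliders, so that each piece can be replaced without looking at its neighbors. Second, they prove separately that the original edges and the added edges are necessary. For us the original edges are the one-node instance of a single statement.

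### 3.2 Other probabilistic graphical models

Bidirected-connected sets together with their parents appear in Tian & Pearl (2002) and in the Markov blankets of Richardson (2003). They are collider-connecting sets in the sense of Andrews et al. (2022), and Hu & Evans (2020, Proposition 3.3) use a closely related inseparability property. Cutting paths at non-colliders is familiar from moralization and augmentation (Lauritzen et al., 1990; Richardson, 2003).

One could also assemble a proof from this general theory. One route uses the moralization and augmentation theorems. Another combines Richardson's blankets, the graphoid axioms for mixed graphs (Sadeghi & Lauritzen, 2014), and the theorem of Verma & Pearl (1988) that builds a minimal independence map from an ordering of all nodes. Both routes leave the main step to a cited theorem. Our proof uses none of these results.

## 4 Optimal marginalization in Bayesian networks

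Call a graph $H$ *valid* if:

1. $H$ is a DAG on $W$;
2. every conditional independence encoded by $H$ is encoded by $G$;
3. no distinct $a,b\in W$ have both $a\in an_G(b)$ and $b\in an_H(a)$.

Call $H$ *optimal* if it has the fewest edges among valid graphs.

**Algorithm 1** (Yang & Mishra, 2025, Algorithms 1 and 2).

1. Compute $M$. Its directed edges form the *base graph*. Its *components* are the classes of nodes connected by bidirected paths.
2. For each component $C$ and each topological ordering $\sigma_C$ of $C$, collect edges by the following rule. Whenever a bidirected path joins $w$ to $v\ne w$ and all its nodes other than $v$ precede $v$, take $u\to v$ for every $u\in\{w\}\cup Pa_M(w)$. The *cost* of $\sigma_C$ is the number of distinct collected edges outside the base graph.
3. Each tuple $\sigma=(\sigma_C)_C$ gives a *candidate* $G_\sigma$, consisting of the base graph and the collected edges. Examine the tuples in nondecreasing order of total cost. Return all acyclic candidates at the first cost for which there is one.

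We use the following notions to analyze the algorithm.

**Definition.** A *cluster* is a nonempty set $K\subseteq W$ in which any two nodes are joined by a bidirected path of $M$ lying inside $K$. In particular, single nodes are clusters. Write $K^+=K\cup Pa_M(K)$. A *hub* of $K$ in a directed graph $H$ is a node $v\in K$ such that $H$ contains $u\to v$ for every other $u\in K^+$.

Each cluster $K$ lies in one component, so it has a last node $\ell_\sigma(K)$ under $\sigma$. The edges of a candidate are then

$$
E(G_\sigma)=\bigl\{\,u\to \ell_\sigma(K)\;:\;K\text{ a cluster},\ u\in K^+\setminus\{\ell_\sigma(K)\}\,\bigr\}.\tag{1}
$$

Indeed, the one-node clusters give the base graph. The nodes of a path used in step 2 form a cluster with last node $v$, and the rule never takes $u=v$ because $\sigma_C$ is topological. Conversely, if a cluster has last node $v$, each of its other nodes $w$ is joined to $v$ by a path of the kind used in step 2.

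So the algorithm makes the last node of every cluster a hub, and does nothing else. Both theorems follow from the criterion below, whose two directions are Lemmas A.1 and A.2.

> **Hub criterion.** A DAG on $W$ is valid if and only if every cluster has a hub in it.

For example, if $M$ is $b\to c\leftrightarrow e\leftarrow d$, a valid DAG must keep both directed edges and make either $c$ or $e$ a child of the other three nodes. There are therefore two optimal graphs, with four edges each.

### 4.1 Proof of correctness

**Theorem 4.1.** *For every $G$ and $S$, each graph returned by Algorithm 1 is valid.*

**Proof sketch.** Cut an active path of $M$ at its non-colliders. Both ends of each piece lie in $K^+$ for a cluster $K$ on that piece, so they can be reconnected through its hub. The complete proof is in Appendix A.1.

### 4.2 Proof of optimality

**Theorem 4.2.** *For every $G$ and $S$, Algorithm 1 returns exactly the optimal graphs.*

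**Proof sketch.** In a valid graph every cluster has a hub, which must be its last node in any topological ordering. By (1), every valid graph therefore contains a candidate. The complete proof is in Appendix A.2.

## 5 Marginalization without MAGs

Yang & Mishra (2025, Section 5.1) ask whether a non-maximal ancestral graph or an ADMG could take the place of the MAG. Either can.

**Corollary 5.1.** *Theorems 4.1 and 4.2 hold when step 1 uses any ADMG $M$ on $W$ satisfying (M1) and (M2).*

*Proof.* Equation (1) and the appendix use no other property of $M$. $\square$

In particular, one may use the *latent projection* of $G$. It has $a\to b$ when $G$ has a directed path from $a$ to $b$ with interior in $S$, and $a\leftrightarrow b$ when $G$ has a path $a\leftarrow\cdots\leftarrow s\to\cdots\to b$ with interior in $S$. Property (M2) is immediate, and (M1) is Proposition 4 of Richardson et al. (2017).

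### 5.1 Limitations and future work

Our argument does not improve the worst-case running time, since the algorithm still enumerates orderings of each component. Whether the latent projection makes it faster in practice remains to be tested.

## 6 Conclusion

The valid marginalized networks are the DAGs in which every cluster has a hub. Yang and Mishra's algorithm is correct because it supplies these hubs, and optimal because it tries every feasible choice of hubs and adds no other edges.

## A Appendix

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *If every cluster has a hub in a DAG $H$ on $W$, then $H$ is valid.*

*Proof.* The one-node clusters show that $H$ contains every directed edge of $M$. Hence ancestors in $M$ remain ancestors in $H$, and condition 3 follows from (M2) and acyclicity. By (M1), it remains to turn a path of $M$ that is active given $Z$ into such a path of $H$ with the same ends.

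Cut the path at its non-colliders. A piece, with ends $x$ and $y$, can have tails only at $x$ and $y$. Deleting the ends at which it has a tail leaves a bidirected path with at least one node. These nodes form a cluster $K$ with $x,y\in K^+$. Take a hub $v$ of $K$ and replace the piece by

$$x\to v\leftarrow y,$$

omitting the edge from an end that equals $v$. Doing this for every piece gives a path of $H$, since its nodes form a subsequence of the old path.

Each cut node had a tail in one of its two pieces. It is therefore not that piece's hub, so it keeps the tail and remains a non-collider outside $Z$. Every other interior node of the new path is a hub strictly inside its piece. It is a collider on both paths, so it lies in $an_M(Z)\subseteq an_H(Z)$. Thus the new path is active. $\square$

*Proof of Theorem 4.1.* By (1) and Lemma A.1, every acyclic candidate is valid, and the algorithm returns only acyclic candidates. $\square$

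### A.2 Proof of Theorem 4.2

**Lemma A.2.** *If $H$ is valid, then every cluster $K$ has a hub in $H$.*

*Proof.* Fix a topological ordering of $H$, and let $v$ be the last node of $K^+$. Take any other $u\in K^+$, and let $Z$ consist of all nodes before $v$ except $u$.

In $M$, the nodes $u$ and $v$ are joined by a path whose interior nodes are colliders in $K$: from each end outside $K$ step to a child in $K$, and complete the path with bidirected edges inside $K$. Its interior lies in $Z$, so it is active given $Z$. By (M1) and condition 2, $H$ also has a path from $u$ to $v$ that is active given $Z$.

No node of this path comes after $v$ in the ordering, since the latest such node would be a collider outside $an_H(Z)$. So the path ends with an edge $w\to v$. If $w\ne u$, then $w$ is a non-collider in $Z$, which is impossible. Hence $H$ contains $u\to v$ for every $u\in K^+\setminus\{v\}$.

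Finally, $v\in K$. Otherwise $v\to k$ in $M$ for some $k\in K$, while we have just shown $k\to v$ in $H$. By (M2), this violates condition 3. $\square$

*Proof of Theorem 4.2.* Let $H$ be valid, and let $\sigma$ be the restriction to the components of a topological ordering of $H$. By Lemma A.2 for one-node clusters, $H$ contains the base graph, so $\sigma$ is one of the algorithm's tuples. By the same lemma each cluster $K$ has a hub in $H$. This hub is $\ell_\sigma(K)$, because all other nodes of $K$ are its parents. Equation (1) now gives $G_\sigma\subseteq H$.

Thus every valid graph contains an acyclic candidate, and every acyclic candidate is valid by Appendix A.1. Valid graphs exist, for example the complete DAG along a topological ordering of $M$. It follows that the optimal graphs are exactly the acyclic candidates with the fewest edges.

The edges collected for a component all point into that component, so different components collect disjoint sets of edges. The total cost of $\sigma$ is therefore $|E(G_\sigma)|$ minus the fixed number of base edges. Hence step 3 returns exactly the acyclic candidates with the fewest edges. $\square$
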